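# Bounded orbits and ergodic means of finite-dimensional nonexpansive semigroups from polylogarithmically many resolvent evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** Iterative methods for equilibrium problems and nonexpansive semigroups use two operations: a resolvent, and the mean of an orbit over an ever longer interval. We ask how many resolvent evaluations such a mean requires. Evaluations are exact, and the computation between them is not counted.

**Methods:** Approximate periods of an orbit confine its moving averages to a neighborhood of a small linear space, in which cutting planes locate them. A viscosity-type correction supplies new approximate periods whenever the time horizon is doubled.

**Results:** The first $n$ points of a bounded orbit of any nonexpansive mapping in Euclidean $\mathbb R^d$ can be found, within $\varepsilon$ times a given bound on the orbit, from $(\varepsilon^{-1}\log n)^{O(d)}$ evaluations. For a nonexpansive semigroup in $\mathbb R^d$, with given bounds on the initial speed and on the distance to a fixed point, the orbit and its means on $[0,t]$ require $(\varepsilon^{-1}\log t)^{O(d)}$ resolvent evaluations. An exponent proportional to $d$ is necessary. For small fixed $\varepsilon$, the mean requires at least a constant multiple of $t$ evaluations once $d\ge 2\log_2t+1$.

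**Conclusions:** In fixed dimension, the known polynomial dependence on the horizon can be replaced by a polylogarithmic one, without smoothness. In general Hilbert spaces it cannot.

**Keywords:** Nonexpansive semigroup, Ergodic mean, Generalized equilibrium problem, Resolvent, Oracle complexity

**MSC (2020):** 47H20, 47H09, 47J25, 65Y20

## Introduction

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $\mathbb R^d$ carries the Euclidean norm. The set $C$ is nonempty, closed and convex, with metric projection $P_C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. A *nonexpansive semigroup* $S=\{T(s):s\ge0\}$ consists of such mappings, with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its set of common fixed points is $\mathrm{Fix}(S)$.

In 1997, Shimizu and Takahashi [1] approximated a point of $\mathrm{Fix}(S)$ by an iteration built on the *ergodic means*

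$$\frac1t\int_0^tT(s)x\,ds, \tag{1}$$

with $t$ tending to infinity along the iteration. Plubtieng and Punpaeng [2] gave a viscosity version, and Cianciaruso et al. [3] added an equilibrium constraint.

For bifunctions $F,h:C\times C\to\mathbb R$, the *generalized equilibrium problem* asks for $z\in C$ such that $F(z,y)+h(z,y)\ge0$ for all $y\in C$. Its *resolvent* $T_r^{(F,h)}x$, for $r>0$, is the point $z\in C$ satisfying

$$F(z,y)+h(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C. \tag{2}$$

Following Moudafi [4], Kazmi and Rizvi [5] coupled two such problems by a bounded linear operator $A:H_1\to H_2$. They combined the means (1) with the mapping

$$U=T_r^{(F_1,h_1)}\big(I+\delta A^*(T_r^{(F_2,h_2)}-I)A\big). \tag{3}$$

These methods treat (1) and (2) alike, as single operations. However, a semigroup is usually specified by its generator, and its orbits have to be constructed from resolvents. This raises the question of what (1) costs when $t$ is large.

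To make the question precise, a *method* is given $x$, $C$ and the numerical parameters of the problem. It chooses points $y$ adaptively, receives the exact values $Ty$, and returns an output. For a semigroup, it chooses pairs $(r,y)$ and receives the resolvent of the generator at $y$. Its *cost* is the worst-case number of evaluations, and other computation is unrestricted. Methods are deterministic unless stated otherwise.

At fixed accuracy, the formula of Crandall and Liggett [6] has cost $O(t^2)$. Rulla [7] and Nochetto et al. [8] obtained sharp estimates for this scheme, with a better order for subdifferentials. Gomilko and Tomilov [9] give sharp rational approximation rates for linear generators. The multi-revolution methods of Petzold [10] and Chartier et al. [11] skip over oscillations, but assume smoothness and a nearly periodic structure. Huang et al. [12] find approximate fixed points in $\mathbb R^d$ by cutting planes, which does not determine an orbit or its means. We know of no published bound that is sublinear in $t$ and covers all nonexpansive semigroups with a fixed point in $\mathbb R^d$.

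We prove a bound that is polylogarithmic in $t$ for each fixed $d$, given bounds on the initial speed and on the distance to $\mathrm{Fix}(S)$. It follows from a theorem on the iterates of a single nonexpansive mapping. We also prove that the exponential dependence on $d$ cannot be removed.

Several ingredients come from earlier work:

- The recurrence of precompact nonexpansive orbits is classical; see Dafermos and Slemrod [13].
- Averaging the nonexpansiveness inequality along an orbit goes back to Baillon [14].
- Repeated convolution of approximate periods and Ruzsa's covering argument come from additive combinatorics; see Sanders [15].
- Our correction step resembles nudging in data assimilation [16].

We now collect the facts used later.

**Assumption 1.** The bifunction $G=F+h$ satisfies $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$. It is upper hemicontinuous in its first argument, and convex and lower semicontinuous in its second.

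Under Assumption 1, the operator defined on $C$ by

$$Mz=\{v:G(z,y)\ge\langle v,y-z\rangle\ \ \forall y\in C\}$$

is maximal monotone, and $T_r^{(F,h)}=J_r:=(I+rM)^{-1}$ [17]. Every maximal monotone $M$ generates a nonexpansive semigroup on $\overline{D(M)}$ through $u'+Mu\ni0$. Conversely, every nonexpansive semigroup on a closed convex set has such a generator [18]. Moreover, $\mathrm{Fix}(S)=\mathrm{Fix}(J_r)$, and by [6],

$$\|T(kr)x-J_r^kx\|\le2r\sqrt k\,\|v\|,\qquad \|T(s)x-T(s')x\|\le|s-s'|\,\|v\|,\quad\forall v\in Mx. \tag{4}$$

The first lemma is Carathéodory's theorem for cones.

**Lemma 1.** *Let $\Phi$ be a $q$-dimensional space of real functions on a finite set, and let $\rho_j\ge0$ be weights on that set. There are weights $\rho'_j\ge0$, at most $q$ of them nonzero, such that $\sum_j\rho'_j\varphi_j=\sum_j\rho_j\varphi_j$ for all $\varphi\in\Phi$.*

The next lemma is an accuracy certificate of the kind studied by Nemirovski et al. [19].

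**Lemma 2.** *Let $\mathcal K\subset\mathbb R^q$ be nonempty, compact and convex, and let $0<\sigma<1$. Suppose that an oracle assigns to each $v\in\mathcal K$ a linear functional $\lambda_v$ with $\lambda_v(u-u')\le E$ for all $u,u'\in\mathcal K$. Then at most $3q\ln(1/\sigma)+1$ calls produce points $v^i\in\mathcal K$ and convex weights $\pi_i$ such that*

$$\sum_i\pi_i\lambda_{v^i}(v^i-u)\le\sigma E,\quad\forall u\in\mathcal K.$$

*Proof.* We work in the affine hull of $\mathcal K_1=\mathcal K$. Let $v^i$ be the centroid of $\mathcal K_i$. If $\lambda_{v^i}$ is constant on $\mathcal K$, this point alone suffices. Otherwise, put

$$\mathcal K_{i+1}=\{u\in\mathcal K_i:\lambda_{v^i}(v^i-u)\ge0\}.$$

By Grünbaum's theorem [20], a cut through the centroid retains at most the fraction $1-1/e<e^{-1/3}$ of the volume. After $\lfloor3q\ln(1/\sigma)\rfloor+1$ cuts, less than the fraction $\sigma^q$ remains.

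Hence, for each $u\in\mathcal K$, some $u'\in u+\sigma(\mathcal K-u)$ has been removed, say at step $i$. Then $\lambda_{v^i}(v^i-u)\le\lambda_{v^i}(u'-u)\le\sigma E$. Thus $\max_u\min_i\lambda_{v^i}(v^i-u)\le\sigma E$, and the minimax theorem gives the weights. $\square$

**Lemma 3.** *Let $\emptyset\ne\Sigma\subset\mathbb Z/\ell\mathbb Z$ and $(Wa)_j=|\Sigma|^{-1}\sum_{\tau\in\Sigma}a_{j+\tau}$. There is a space $Y$ of real functions on $\mathbb Z/\ell\mathbb Z$, containing the constants, with $\dim Y\le4\ell/|\Sigma|$ and the following property. If $m\ge1$ and $a$ takes values in a Euclidean unit ball, then some $a^*$ with all coordinate functions in $Y$ satisfies*

$$\max_j\|(W^ma)_j-a^*_j\|\le2^{-m}\sqrt\ell.$$

*Proof.* The characters form an orthogonal eigenbasis of $W$. By Parseval's identity, the squared moduli of the eigenvalues sum to $\ell/|\Sigma|$. So at most $4\ell/|\Sigma|$ characters have an eigenvalue of modulus greater than $1/2$. These include $1$ and are closed under conjugation.

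Let $Y$ consist of the real functions in their span, and let $a^*$ be the coordinatewise orthogonal projection of $W^ma$ onto $Y$. Then $\|W^ma-a^*\|_2\le2^{-m}\|a\|_2\le2^{-m}\sqrt\ell$. $\square$

**Notation.** An integer $\tau\ge0$ is a *$\zeta$-period* of $(z_j)_{j\ge0}$ if $\|z_{j+\tau}-z_j\|\le\zeta$ for all $j\ge0$. A sequence $(y_j)$ is *nonexpansive* if $\|y_{i+1}-y_{j+1}\|\le\|y_i-y_j\|$ for all $i,j$. Constants in $O(\cdot)$ are absolute.

## Methods

This section contains the main theorem, its consequences, and two lower bounds.

**Theorem 1.** *There is an absolute constant $c\ge1$ with the following property. Let $n\ge2$, $0<\varepsilon\le1/2$ and $\Lambda=\varepsilon^{-1}\log_2n$. Let $C$ be a nonempty closed convex subset of the unit ball of $H$ such that:*

(i) *every point of $C$ is within $\varepsilon/(4n)$ of a fixed subspace of finite dimension $d\ge1$;*

(ii) *$C$ is covered by $\nu$ sets of diameter at most $1/(c\Lambda^2)$.*

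*Then there is a method of cost at most $c\,d\,\nu^4\Lambda^{21}$ which, for every nonexpansive $T:C\to C$ and every $x\in C$, returns points $\hat x_0,\dots,\hat x_n$ with*

$$\max_{0\le k\le n}\|\hat x_k-T^kx\|\le\varepsilon.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace in (i). The mapping $T'=\Pi TP_C$ is a nonexpansive self-mapping of the compact convex set $\Pi C$, which also satisfies (ii). For $z\in C$ we have $\|T'\Pi z-\Pi Tz\|\le\varepsilon/(4n)$. Therefore

$$\|T'^k\Pi x-T^kx\|\le(k+1)\frac{\varepsilon}{4n}\le\frac\varepsilon2,\quad k\le n.$$

It is thus enough to achieve error $\varepsilon/2$ when $C$ lies in the unit ball of $\mathbb R^d$. We extend $T$ to $\mathbb R^d$ as $TP_C$.

Put $\eta=1/(88\Lambda)$. Let $m$ be the least positive integer such that

$$2^m\ge26\,n^{3/2}(m+3)^{1/2}\eta^{-2}, \tag{5}$$

and put $\zeta=\eta/(4m)$. Then $m=O(\log(n/\eta))=O(\Lambda)$ and $1/\zeta=O(\Lambda^2)$. For $c$ large enough, the sets in (ii) have diameter at most $\zeta$.

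We first show that a sequence with many known periods can be computed far ahead.

**Claim 1.** *Let $1\le s\le n$ and $0\le k\le2s$ be integers, and let $0\le\alpha<1$. Let $(y_j)$ and $(z_j)$ be sequences in $C$ with*

$$z_{j+1}=(1-\alpha)Tz_j+\alpha y_{j+1},\quad j\ge0. \tag{6}$$

*Let $\emptyset\ne\Sigma\subset\{0,\dots,s\}$ consist of $4\zeta$-periods of both sequences, and let $\|z_0-b\|\le\beta$. Given $\alpha$, $(y_j)$, $\Sigma$, $b$ and $\beta$, one can find a point within*

$$2\beta(1-\alpha)^{k/2}+6\eta$$

*of $z_k$ using $O\big(d\,m^4(s/|\Sigma|)^3\big)$ evaluations of $T$.*

For $k=0$, return $b$. Let $k\ge1$, and let $w$ be the distribution of the sum of $m$ independent uniform elements of $\Sigma$. Each $\tau$ in the support of $w$ is at most $ms$ and is an $\eta$-period of both sequences. For $0\le j\le k$, define

$$E_j(p)=\sum_\tau w(\tau)\|z_{j+\tau}-p\|^2=\bar g_j-2\langle\bar z_j,p\rangle+\|p\|^2,$$

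where $\bar z_j=\sum_\tau w(\tau)z_{j+\tau}$ and $\bar g_j=\sum_\tau w(\tau)\|z_{j+\tau}\|^2$. By Minkowski's inequality,

$$\big|E_j(p)^{1/2}-\|z_j-p\|\big|\le\eta. \tag{7}$$

Write $T_jp=(1-\alpha)Tp+\alpha y_{j+1}$. By (6),

$$z_{j+\tau+1}-T_jp=(1-\alpha)(Tz_{j+\tau}-Tp)+\alpha(y_{j+\tau+1}-y_{j+1}).$$

Since the squared norm is convex and $T$ is nonexpansive, we obtain

$$E_{j+1}(T_jp)\le(1-\alpha)E_j(p)+\alpha\eta^2. \tag{8}$$

Apply Lemma 3 with $\ell=(m+3)s$ to the sequences $(z_j)_{0\le j<\ell}$ and $(\|z_j\|^2)_{0\le j<\ell}$. For $j\le k$ no index wraps around, since $k+ms<\ell$. We obtain a known space $Y$ of dimension

$$D\le4(m+3)s/|\Sigma|$$

and unknown elements $z^*\in Y^d$, $g^*\in Y$. By (5), they satisfy

$$\|z_j^*-\bar z_j\|\le\theta,\qquad|g_j^*-\bar g_j|\le\theta\qquad(0\le j\le k),\qquad\text{where }\theta=\frac{\eta^2}{26n}. \tag{9}$$

Consider the known compact convex set

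$$\mathcal K=\{v\in Y^d:\ \|v_j\|\le2\text{ for all }j,\ \ \|v_0-b\|\le\beta+2\eta\}.$$

It contains $z^*$. Indeed, every $z^*_j$ is within $\theta$ of an average of points of $C$, and $\|\bar z_0-z_0\|\le\eta$.

For $v\in\mathcal K$ and $j<k$, put $r_j=v_{j+1}-T_jv_j$, so that $\|r_j\|\le3$. The convex function $E_{j+1}$ has gradient $2(p-\bar z_{j+1})$ at $p$. Hence (8) gives

$$E_{j+1}(v_{j+1})-(1-\alpha)E_j(v_j)\le\alpha\eta^2+2\langle r_j,v_{j+1}-\bar z_{j+1}\rangle.$$

Put $e_j=g_j^*-2\langle z_j^*,v_j\rangle+\|v_j\|^2$. By (9), we have $|e_j-E_j(v_j)|\le5\theta$, and therefore

$$e_{j+1}-(1-\alpha)e_j\le\alpha\eta^2+2\langle r_j,v_{j+1}-z^*_{j+1}\rangle+16\theta. \tag{10}$$

With the weights $\rho_j=(1-\alpha)^{k-1-j}$, the left sides of (10) sum to $e_k-(1-\alpha)^ke_0$. We now obtain the same sum from only a few indices.

Let $\Phi$ be the space of functions on $\{0,\dots,k-1\}$ spanned by the constant $1$ and the functions

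$$j\mapsto a_{j+1}a'_{j+1}-(1-\alpha)a_ja'_j,\qquad a,a'\in Y.$$

Since $1\in Y$, the left side of (10), as a function of $j$, belongs to $\Phi$. Lemma 1 gives known weights $\rho'_j\ge0$, at most $D^2+1$ of them nonzero, which agree with $(\rho_j)$ on $\Phi$. In particular, $\sum_j\rho_j'\le k$ and $\alpha\sum_j\rho_j'\le1$. Define

$$\lambda_v(u)=2\sum_j\rho'_j\langle r_j,u_{j+1}\rangle,\qquad u\in Y^d.$$

This functional is computed from at most $D^2+1$ evaluations of $T$. It satisfies $\lambda_v(u-u')\le24k\le48n$ for $u,u'\in\mathcal K$.

Sum (10) with the weights $\rho'_j$, and replace $e_0$ and $e_k$ by $E_0(v_0)$ and $E_k(v_k)$. The terms in $\theta$ total at most $(16k+10)\theta\le2\eta^2$. Also, $E_0(v_0)\le(2\beta+3\eta)^2$ by (7). It follows that

$$E_k(v_k)\le(1-\alpha)^k(2\beta+3\eta)^2+3\eta^2+\lambda_v(v-z^*),\quad\forall v\in\mathcal K. \tag{11}$$

Apply Lemma 2 with $q=Dd$ and $\sigma=\eta^2/(48n)$, and return $\hat z=\sum_i\pi_iv^i_k$. Averaging (11) and using the convexity of $E_k$, we get

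$$E_k(\hat z)\le(1-\alpha)^k(2\beta+3\eta)^2+4\eta^2.$$

The error bound now follows from (7). Since $\ln(48n/\eta^2)\le m$ by (5), the cost is at most $(D^2+1)(3Ddm+1)$. This proves Claim 1.

Periods read from the output of Claim 1 are less accurate than those required as its input. Repeating the claim directly would therefore multiply the error at each stage. We avoid this by passing to a nearby orbit whose periods are known much more accurately than the orbit itself.

**Claim 2.** *Let $s$ be a multiple of $4$ with $4\ln(2/\zeta)<s\le n$. Suppose that, for some $a\in C$, we know each of $a,Ta,\dots,T^sa$ within $22\eta$. Then $O(d\nu^4m^4\zeta^{-8})$ evaluations determine each of $a',Ta',\dots,T^{2s}a'$ within $22\eta$, for some $a'\in C$ with*

$$\|a'-T^sa\|\le44\eta.$$

Choose any nonexpansive sequence $(y_j)$ in $C$ whose first $s+1$ terms are within $22\eta$ of the known approximations. Such a sequence exists, because the orbit of $a$ is one, and choosing it requires no evaluation. Thus $\|y_j-T^ja\|\le44\eta$ for $j\le s$. Put

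$$\alpha=\frac4s\ln\frac2\zeta,\qquad p=\lfloor\zeta/\alpha\rfloor.$$

Then $\alpha<1$, $p\le s/4$ and $(1-\alpha)^{s/4}\le\zeta/2$.

Define $(z_j)$ by (6) with $z_0=y_0$, and let $a'=z_s$. The method does not run this recursion. By induction, $\|z_j-T^ja\|\le44\eta$ for $j\le s$, which gives the required bound on $a'$.

One of the sets in (ii) contains $y_j$ for at least $(p+1)/\nu$ indices $j\in\{0,\dots,p\}$. Subtract the least of these indices from each of them, and call the resulting set $\Sigma$. Then $\Sigma\subset\{0,\dots,p\}$ and

$$\frac{s}{|\Sigma|}\le\frac{\nu s\alpha}{\zeta}\le\frac{8\nu}{\zeta^2}. \tag{12}$$

Let $\tau\in\Sigma$ and $j\ge p$. Since $(y_j)$ is nonexpansive, $\|y_{j+\tau}-y_j\|\le\zeta$. Hence, by (6),

$$\|z_{j+1+\tau}-z_{j+1}\|\le(1-\alpha)\|z_{j+\tau}-z_j\|+\alpha\zeta.$$

Consequently,

$$\|z_{j+\tau}-z_j\|\le\zeta+2(1-\alpha)^{j-p}\le2\zeta,\quad j\ge s/2. \tag{13}$$

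Apply Claim 1 to the tails of $(y_j)$ and $(z_j)$ starting at $s/2$, with $k=s/2$, $b=0$ and $\beta=1$. We obtain a point $b'$ with $\|b'-a'\|\le\zeta+6\eta\le7\eta$.

Next, $\|z_{j+1}-Tz_j\|\le2\alpha$ for every $j$. So, for $\tau\in\Sigma$, (13) yields

$$\|T^\tau a'-a'\|\le\|T^\tau z_s-z_{s+\tau}\|+\|z_{s+\tau}-z_s\|\le2\alpha p+2\zeta\le4\zeta.$$

Since $T$ is nonexpansive, $\Sigma$ consists of $4\zeta$-periods of the entire orbit of $a'$. We can therefore apply Claim 1 to this orbit, with $\alpha=0$, a constant sequence $(y_j)$, $b=b'$ and $\beta=7\eta$. It gives any one point $T^ka'$, $k\le2s$, within $20\eta$.

Choose a maximal set $I\subset\{0,\dots,2s\}$ for which the translates $i+\Sigma$, $i\in I$, are disjoint. Then $|I|\le3s/|\Sigma|$. Compute $T^ia'$ within $20\eta$ for each $i\in I$.

By maximality, every $k\in\{0,\dots,2s\}$ satisfies $k+\tau=i+\tau'$ for some $i\in I$ and $\tau,\tau'\in\Sigma$. Hence

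$$\|T^ka'-T^ia'\|\le8\zeta\le2\eta.$$

All the required points are thus known within $22\eta$. Claim 1 was used $|I|+1$ times, so (12) gives the stated cost. This proves Claim 2.

Finally, let $s_0$ be the least multiple of $4$ greater than $4\ln(2/\zeta)$. Put $s_i=2^is_0$ and $t_i=s_i-s_0$, so that $t_{i+1}=t_i+s_i$. Compute the first $s_0$ iterates of $a_0=x$ directly. As long as $t_i+s_i<n$, apply Claim 2 to $a_i$ and $s_i$, obtaining $a_{i+1}$.

Nonexpansiveness gives $\|a_i-T^{t_i}x\|\le44i\eta$. Stage $i$ therefore approximates $T^kx$ within $22(2i+1)\eta$ for $t_i\le k\le t_{i+1}$.

Since $s_0\ge4$, every stage reached satisfies $2i+1\le2\log_2n$. The error is thus at most $44\eta\log_2n=\varepsilon/2$. The total cost is

$$s_0+O(d\nu^4m^4\zeta^{-8}\log_2n)=O(d\nu^4\Lambda^{21}).\qquad\square$$

We now draw four consequences.

**Corollary 1.** *Let $C\subset\mathbb R^d$ be closed and convex, and let $T:C\to C$ be nonexpansive. Let $n\ge2$ and $0<\varepsilon\le1/2$. Suppose that $R>0$ is given and $\|T^kx-x\|\le R$ for $k\le n$. Then all of $x,Tx,\dots,T^nx$ can be found within $\varepsilon R$ at total cost*

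$$(\varepsilon^{-1}\log_2n)^{O(d)}.$$

*Proof.* Normalize $x=0$ and $R=1$. Let $C_0$ be the intersection of $C$ with the unit ball. The mapping $P_{C_0}T$ has the same first $n$ iterates at $x$. Apply Theorem 1 with $\nu\le(5c\Lambda^2)^d$, and note that $\Lambda\ge2$. $\square$

**Corollary 2.** *Let $S$ be generated by a maximal monotone operator $M$ in $\mathbb R^d$, and let $t>0$ and $0<\varepsilon\le1/2$. Suppose that $R,L>0$ are given, that $\mathrm{dist}(x,\mathrm{Fix}(S))\le R$, and that $Mx$ contains a vector of norm at most $L$. Then*

$$\left(\frac{\log_2(2+tL/R)}{\varepsilon}\right)^{O(d)}$$

*evaluations of a single resolvent $J_r$ give a step function $\hat u$ with*

$$\sup_{0\le s\le t}\|\hat u(s)-T(s)x\|\le\varepsilon R.$$

*In particular, they give the mean of the orbit over every subinterval of $[0,t]$ within $\varepsilon R$. Under Assumption 1, the resolvent is $T_r^{(F,h)}$.*

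*Proof.* Put $\kappa=2+tL/R$, $n=\lceil(6\kappa/\varepsilon)^2\rceil$ and $r=t/n$. By (4),

$$\|T(s)x-J_r^{\lfloor s/r\rfloor}x\|\le3tL/\sqrt n\le\varepsilon R/2,\quad0\le s\le t.$$

The orbit of $x$ under $J_r$ stays within $2R$ of $x$. Apply Corollary 1 with $2R$ and $\varepsilon/4$, and use $\log_2n=O(\varepsilon^{-1}\log_2\kappa)$. $\square$

**Corollary 3.** *Let $H_1=\mathbb R^d$, and let $H_2$ be arbitrary. Let $(F_1,h_1)$ and $(F_2,h_2)$ satisfy Assumption 1, and let $\delta>0$ with $\delta\|A\|^2\le1$. Suppose that some $z$ with $\|z-x\|\le R$, where $R>0$ is given, solves the first equilibrium problem while $Az$ solves the second. For $n\ge2$ and $0<\varepsilon\le1/2$, the first $n$ iterates of (3) at $x$ can be found within $\varepsilon R$ from $(\varepsilon^{-1}\log_2n)^{O(d)}$ evaluations of $A$, $A^*$ and the two resolvents.*

*Proof.* The mapping $I-T_r^{(F_2,h_2)}$ is firmly nonexpansive. Hence the inner mapping in (3) is nonexpansive, and so is $U$. Since $Uz=z$, Corollary 1 applies with $2R$ and $\varepsilon/2$. $\square$

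**Corollary 4.** *Let $b>0$, and let $C$ be a closed convex subset of the unit ball of $H$. Suppose that, for every $k\ge1$, the set $C$ lies within $e^{-bk}$ of a subspace of dimension at most $k$. Then the conclusion of Theorem 1 holds at cost $\exp(c_b\ln^2\Lambda)$, where $c_b$ depends only on $b$. For fixed $\varepsilon$ and $b$, this cost is $n^{o(1)}$.*

*Proof.* Condition (i) holds with $d\le\lceil b^{-1}\ln(4n/\varepsilon)\rceil$. Put $\xi=1/(c\Lambda^2)$ and $k=\lceil b^{-1}\ln(4/\xi)\rceil$. Cover the unit ball of the corresponding subspace by at most $(9/\xi)^k$ sets of diameter $\xi/2$. Their preimages in $C$ under orthogonal projection have diameter at most $\xi$. $\square$

The next theorem shows that a restriction on the dimension or on $C$ is needed, even if only one mean is wanted.

**Theorem 2.** *Let $0<\varepsilon<1/144$ and $t\ge2$. Let $p\ge1$ be an integer with $2p+1\le\dim H$, and put*

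$$N_0=\big\lfloor\min\{t/2,\ (144\varepsilon)^{-p/2}\}\big\rfloor.$$

*Let $C$ be the unit ball of $H$. There are a unit vector $x$ and finitely many pairs $(F,h)$ satisfying Assumption 1, each with $0\in\mathrm{Fix}(S)$ and $\mathrm{dist}(0,Mx)\le\pi$, for which the following holds. Any randomized method that approximates (1) within $\varepsilon$, with probability at least $2/3$ for each pair, has cost at least $N_0/3$.*

*For integer $t$, the same bound holds for approximating $T^tx$, and for approximating $t^{-1}\sum_{j=1}^tT^jx$, from values of a nonexpansive $T:C\to C$ with $T0=0$.*

*Proof.* Identify a subspace of $H$ with $\mathbb R e_0\oplus\mathbb C^p$, where $\|e_0\|=1$. Let $K$ multiply the $j$th complex coordinate by $i\omega_j$, where $|\omega_j|\le\pi$, and vanish on the orthogonal complement of $\mathbb C^p$. Put

$$\rho=6\varepsilon,\qquad x=2^{-1/2}\big(e_0+p^{-1/2}(1,\dots,1)\big),\qquad \xi_k=e^{-kK}x.$$

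Then

$$\|\xi_k-\xi_l\|^2=\frac2p\sum_{j=1}^p\sin^2\frac{(k-l)\omega_j}2.$$

Choose the $\omega_j$ independently and uniformly in $[-\pi,\pi]$. For a nonzero integer $k$, each $k\omega_j$ is uniform modulo $2\pi$. Since $|\sin(\omega/2)|\ge|\omega|/\pi$ on $[-\pi,\pi]$,

$$\mathbb E\exp\Big(-\frac{\sin^2(k\omega_j/2)}{4\rho}\Big)\le\sqrt{\pi\rho}.$$

Markov's inequality gives

$$\mathbb P\big(\|\xi_k-\xi_0\|^2<8\rho\big)\le(e^2\pi\rho)^{p/2}<(144\varepsilon)^{p/2}.$$

By a union bound over $k=1,\dots,N_0$, we can fix $K$ so that $\xi_0,\dots,\xi_{N_0}$ are at mutual distances at least $\sqrt{8\rho}$. Every point of the cap

$$D_k=\{z\in C:\langle z,\xi_k\rangle>1-\rho\}$$

is at distance less than $\sqrt{2\rho}$ from $\xi_k$. Thus $D_0,\dots,D_{N_0}$ are disjoint.

Let $F(z,y)=\langle Kz,y-z\rangle$ and $h_0=0$. For $1\le k\le N_0$, let

$$h_k(z,y)=\psi_k(y)-\psi_k(z),\qquad\psi_k(z)=4\max\{0,\langle z,\xi_k\rangle-1+\rho\}.$$

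Each pair $(F,h_k)$ satisfies Assumption 1, with $0\in M0$ and $Kx\in Mx$. For $h_0$, the orbit is $e^{-sK}x$, whose $e_0$-coordinate is always $2^{-1/2}$.

For $k\ge1$, let $u$ solve $u'+Ku+\partial\psi_k(u)\ni0$ with $u(0)=x$. Then $u'=-Ku-\mu\xi_k$ almost everywhere, where $0\le\mu\le4$, and $\mu>0$ only if $\langle u,\xi_k\rangle\ge1-\rho$. Hence $\|u\|$ is nonincreasing, so $u$ stays in $C$ and is the orbit for $(F,h_k)$.

While $u\in D_k$, the derivative of $\langle u,\xi_k\rangle$ is at most $\pi-4<0$. Since $x\notin D_k$, the orbit never enters $D_k$. Variation of constants now gives

$$\rho\le\|\xi_k-u(k)\|\le\int_0^k\mu(s)\,ds.$$

On the other hand, $\langle u(s),e_0\rangle=2^{-1/2}\big(1-\int_0^s\mu\big)$. As $k\le t/2$, the means for $h_0$ and $h_k$ differ by at least $\rho/(2\sqrt2)>2\varepsilon$.

If $z=T_r^{(F,h_0)}y$ lies outside $D_k$, then $h_k(z,\cdot)\ge0$, so $z=T_r^{(F,h_k)}y$ by (2). Run a method of cost $N$ on $h_0$. Since the caps are disjoint, there is a $k\ge1$ for which an answer falls in $D_k$ with probability at most $N/N_0$.

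Outside this event, the runs on $h_0$ and $h_k$ with the same random choices coincide, and so cannot both succeed. They both succeed with probability at least $1/3$. Hence $N\ge N_0/3$.

For the last assertion, take $T_0=e^{-K}$ and $T_k=e^{-K}P_k$, where $P_k$ projects onto the half-space $\langle z,\xi_k\rangle\le1-\rho$. These mappings are nonexpansive, fix $0$, and agree on $C\setminus D_k$. The orbit under $T_k$ reaches $\xi_k$ at time $k$. Its $e_0$-coordinate then drops by $\rho/\sqrt2$ and never increases. The same argument applies. $\square$

In fixed dimension, the dependence on $n$ in Corollary 1 cannot be removed either.

**Theorem 3.** *Let $C=\mathbb R\times[0,1]$ and $x=0$. Suppose that a method approximates $T^nx$ within $1/3$ for every nonexpansive $T:C\to C$ having a fixed point of norm at most $2$. Then its cost exceeds $(\log_2n-5)/6$.*

*Proof.* Suppose that it makes $N$ evaluations, where $32\cdot64^N\le n$. Put $I_0=[0,1/4]$. When the $k$th query $(a_k,b_k)$ is made, let $I_k$ be the first or last quarter of $I_{k-1}$, chosen so that $\mathrm{dist}(a_k,I_k)\ge|I_k|$. At the end, choose $a^*\in I_N$ and define

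$$g(a)=\mathrm{sign}(a-a^*)\max_{0\le j\le N}2^{-j}\mathrm{dist}(a,I_j),\qquad T(a,b)=(a-g(a),b).$$

For $j>k$, we have $\mathrm{dist}(a_k,I_j)\le2\,\mathrm{dist}(a_k,I_k)$. Thus $g(a_k)$ depends only on $I_0,\dots,I_k$, and each query can be answered when it is made. The function $g$ is nondecreasing and $1$-Lipschitz, so $T$ is nonexpansive.

We have $8^{-N}/4\le|g(a_k)|\le|a_k-a^*|$, and $g(a_k)$ has the sign of $a_k-a^*$. With $\gamma=64^{-N}/16$, it follows that

$$|a_k-g(a_k)-a^*|^2\le|a_k-a^*|^2-\gamma. \tag{14}$$

Let $T'=T$ at the queried points, and put

$$T'(a^*,b)=(a^*,\min\{b+\gamma/2,1\}),\quad0\le b\le1.$$

This shift of $b$ increases $|b-b_k|^2$ by at most $\gamma$. By (14), $T'$ is nonexpansive where it is defined. Kirszbraun's extension theorem, followed by $P_C$, extends it to a nonexpansive self-mapping of $C$.

Both mappings fix $(a^*,1)$, and the method cannot distinguish them. The second coordinate of $T^nx$ is $0$. Since $n\gamma/2\ge1$, we have $T'^n(a^*,0)=(a^*,1)$. As $\|x-(a^*,0)\|\le1/4$, the second coordinate of $T'^nx$ is at least $3/4$. No output is within $1/3$ of both points. $\square$

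## Results and discussion

Corollary 2 and Theorem 2 locate the dimension at which ergodic means become expensive, up to a factor $\log\log t$. Take $R=1$, $L=\pi$ and $\varepsilon=1/576$.

| Dimension | Resolvent evaluations for the mean (1) |
|---|---|
| $d$ fixed | at most $(\log t)^{O(d)}$ for large $t$ |
| $d=o(\log t/\log\log t)$ | $t^{o(1)}$ |
| $d\ge2\log_2t+1$, or $d=\infty$ | at least $\lfloor t/2\rfloor/3$, even with randomization |

For mappings in a fixed dimension $d\ge2$ and small fixed $\varepsilon$, Corollary 1 and Theorem 3 place the deterministic cost of $T^nx$ between two positive powers of $\log n$. Theorem 3 concerns evaluations of one mapping. We do not claim it for resolvents with a freely chosen parameter.

The upper bounds count evaluations only. The method handles long sequences and computes centroids, and we have not shown that its arithmetic cost is polylogarithmic. The constants in the exponents have not been optimized.

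## Conclusions

In fixed dimension, nonexpansiveness and a bound on the orbit suffice to recover its first $n$ points from polylogarithmically many evaluations. With a bound on the initial speed, the same holds for the semigroup means used in [1–3,5]. In infinite-dimensional Hilbert spaces, those means can require a number of resolvent evaluations proportional to the averaging time.

Two questions remain. One is whether the power of $\log n$ in Corollary 1 can be made independent of $d$. The other is whether the total running time can also be made polylogarithmic in $n$.
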